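# Block Verification Is Optimal: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative decoding samples from a large language model by letting a cheap model draft γ tokens and keeping a verified prefix. Sun et al. (2025) introduced block verification. Their main results state that it is lossless, and that no lossless verifier decodes more tokens in expectation in $i$ iterations. We derive losslessness and the case $i=1$ from a single identity, in about a page. The statement for general $i$ cannot be proved, because it is false: we show that it holds for all models exactly when $(i-1)(\gamma-1)\le 1$. The same identity gives two guarantees for whole runs. Block verification is at least as good as token verification for every $i$, and among all lossless verifiers it minimizes the expected number of iterations needed to finish a response.

## 1 Introduction

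Autoregressive sampling calls the target model once per token. Speculative decoding (Leviathan et al., 2023; Chen et al., 2023) obtains several tokens from one call. In each iteration, a draft model proposes a block $X^\gamma=X_1\cdots X_\gamma$, and the target model scores all of its prefixes. A *verifier* then emits a word $W=X^\tau Y$, made of a prefix of the draft and one more token. This word is appended to the context. The verifier is *valid* if the resulting text has the target distribution.

The original verifier, *token verification*, stops at the first rejected token. Sun et al. (2025) replaced it with *block verification*. Their Theorem 1 says that this rule is valid. With $N(i)$ the number of tokens decoded in $i$ iterations, their Theorem 2 asserts that

$$\mathbb E_{\rm Block}[N(i)]\ \ge\ \mathbb E_{\rm Verify}[N(i)] \tag{1}$$

for every valid verifier Verify, all models and contexts, and all $\gamma$ and $i$. Their proofs use six lemmas. The simplest later proof of optimality that we know, by Thomas et al. (2026), treats $i=1$ through a linear program and builds on the original validity results.

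We work from one fact: *a verifier is valid exactly when each token it emits is a target sample, given that the iteration has come that far.* This has three consequences.

- **A short proof.** One direction of the equivalence proves that block verification is valid. The other bounds every competitor in one iteration (Theorems 1 and 2).
- **The exact range of (1).** Inequality (1) is false in full generality. We prove it for every pair $(i,\gamma)$ for which it is true, and refute it for all others. Against token verification it always holds (Theorem 3).
- **Optimality over a whole response.** Block verification minimizes the expected number of target calls (Theorem 4).

No result of earlier work is assumed. Section 5 says which ideas come from it.

## 2 A Motivating Example

A verifier that keeps fewer tokens starts its next iteration from a different context, and that context can be better.

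Take the tokens $\mathtt A,\mathtt B,\#$, a draft length $\gamma\ge2$, and the empty prompt. Write $p$ for the target model and $q$ for the draft model. Both begin by producing $v=\mathtt A^{\gamma-1}\#$ with certainty. Afterwards they behave as follows, with all remaining mass on $\mathtt B$.

| Context | $p(\mathtt A\mid\cdot)$ | $q(\mathtt A\mid\cdot)$ |
|---|---|---|
| $v$ | 2/3 | 1 |
| $v\mathtt A$ | 1 | 2/3 |
| $v\mathtt A^\gamma$ | 1 | 0 |
| $v\mathtt B$ and its extensions | 1 | 0 |
| any other | 1 | 1 |

**Block verification.** Let $\gamma=3$. The first iteration accepts $v$ and adds a target token. It ends at $v\mathtt A$ with probability 2/3 and at $v\mathtt B$ otherwise. The next table lists what an iteration does from these contexts and from $v$. The weights $w_k$ are defined in Section 3.

| Start | Draft | Probability | $w_1,w_2,w_3$ | $\tau$ | Emitted word |
|---|---|---|---|---|---|
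| $v\mathtt A$ | AAB | 2/3 | 1, 1, 0 | 2 | AAA |
| $v\mathtt A$ | BAA | 1/3 | 0, 0, 0 | 0 | A |
| $v\mathtt B$ | BBB | 1 | 0, 0, 0 | 0 | A |
| $v$ | AAA | 2/3 | 2/3, 1, 1 | 3 | AAAA |
| $v$ | ABA | 1/3 | 2/3, 0, 0 | 0 | B |

Therefore
$$\mathbb E_{\rm Block}[N(2)]=4+\tfrac23\left(\tfrac23\cdot3+\tfrac13\right)+\tfrac13=\tfrac{53}9 .$$

**Stopping early.** Let Cut be the verifier that runs block verification and deletes whatever follows the first $\#$ in the emitted word. It takes the same inputs and still returns a draft prefix followed by one token. It is valid for all models, as we check in Appendix B.1. Here its first iteration ends at $v$, so
$$\mathbb E_{\rm Cut}[N(2)]=3+\tfrac23\cdot4+\tfrac13=\tfrac{54}9 .$$

**Lemma 1.** *Inequality (1) can fail for $i=2$ and $\gamma=3$.*

## 3 Block Verification

The vocabulary is finite. For words $u,u'$, we write $u\preceq u'$ if $u$ is a prefix of $u'$, and $u\prec u'$ if it is a proper prefix. The probabilities that the two models continue a context $c$ with $u$ are $p(u\mid c)$ and $q(u\mid c)$.

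As in Sun et al. (2025, Appendix B.2), every token after an end-of-sequence token (EOS) is read as EOS. The loop can then run forever, with fresh randomness in each iteration, and it produces an infinite output $O$.

Given the draft $X^\gamma\sim q(\cdot\mid c)$, put $p_k=p(\cdot\mid cX^k)$ for $0\le k\le\gamma$. Put $q_k=q(\cdot\mid cX^k)$ for $k<\gamma$, and $q_\gamma=0$.

> **Algorithm 1: Block verification (Sun et al., 2025).**
>
> 1. Set $w_0=1$, and $w_{k+1}=\min\{1,\ w_k\,p_k(X_{k+1})/q_k(X_{k+1})\}$ for $k<\gamma$.
> 2. For $0\le k\le\gamma$, set $s_k=\sum_y\big(w_kp_k(y)-q_k(y)\big)_+$ and $h_k=s_k/(s_k+1-w_k)$, reading $0/0$ as 1.
> 3. Mark each $k$ independently with probability $h_k$. Let $\tau$ be the largest marked index.
> 4. Draw $Y$ from $(w_\tau p_\tau-q_\tau)_+/s_\tau$ and emit $W=X^\tau Y$.

We have $h_0=1$ and $h_\gamma=w_\gamma$, and $Y\sim p_\gamma$ when $\tau=\gamma$. So this is Algorithm 2 of Sun et al. The convention $q_\gamma=0$ comes from their Python sketch. Lemma 3 below shows that $s_\tau>0$ almost surely.

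Token verification accepts $X_{k+1}$ with probability $\min\{1,p_k(X_{k+1})/q_k(X_{k+1})\}$ for $k=0,1,\dots$, until it rejects a token or exhausts the draft. It then draws $Y$ proportionally to $(p_\tau-q_\tau)_+$.

## 4 Theoretical Guarantees

**Definition 1** (Sun et al., 2025). A verifier receives the draft and the two models' distributions along it, and emits a word $X^\tau Y$ with $0\le\tau\le\gamma$. It is *valid* if, for all models, draft lengths and contexts $c$, the output $O$ has law $p(\cdot\mid c)$.

For an iteration started at $c$, define
$$a_c(u)=\Pr\nolimits_c(u\prec W).$$
This is the probability that $u$ is drafted and accepted. It is 1 for the empty word and 0 when $|u|>\gamma$. We write $b_c(u)$ for its value under block verification.

**Theorem 1.** *Algorithm 1 is valid.*

**Theorem 2.** *Every valid verifier has $a_c(u)\le b_c(u)$ for all $c$ and $u$. In particular, (1) holds for $i=1$.*

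The next theorem settles the rest of (1).

**Theorem 3.** *Fix $i,\gamma\ge1$.*

*(a) For all models and contexts, $\mathbb E_{\rm Block}[N(i)]\ge\mathbb E_{\rm Token}[N(i)]$.*

*(b) Inequality (1) holds for all valid verifiers, models and contexts if and only if $i=1$, or $\gamma=1$, or $i=\gamma=2$.*

Optimality holds without restriction if we count the iterations needed for a response, in place of the tokens decoded in a fixed number of iterations.

**Theorem 4.** *Fix $n\in\{1,2,\dots,\infty\}$. Let $I$ be the number of iterations until the output contains EOS or at least $n$ tokens. For every valid verifier and all models, contexts and draft lengths,*
$$\mathbb E_{\rm Block}[I]\le\mathbb E_{\rm Verify}[I].$$

Theorems 1 and 2 are proved in Appendix A, and Theorems 3 and 4 in Appendix B.

**Intuition.** A valid verifier that accepts $u$ with probability $a_c(u)$ must emit a word beginning with $uy$ with probability $a_c(u)p(y\mid cu)$. Its only freedom is how much of this mass counts as accepted, and at most $q(uy\mid c)$ is drafted. Block verification always takes the most it can.

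Over several iterations, the starting context matters too. In Section 2, the likelihood ratios $2/3$ and $3/2$ cancel if one block contains both. Cut gives up a token to keep them together.

## 5 Related Work

**Verification algorithms.** Token verification is due to Leviathan et al. (2023) and Chen et al. (2023). Hu and Huang (2024) improved on it independently of Sun et al. (2025). The verifiers of Weng et al. (2025) and Zhou et al. (2026) reduce to block verification on a single draft.

**Proofs of validity.** Sun et al. complete the emitted word with auxiliary target samples. They characterize validity by the law of the completed block, and compute that law by a three-case induction. Zhao and Chen (2026, Lemma B.2) show that a local identity for the next emitted token suffices for the completed block to have the right law. That is the idea behind one direction of our Lemma 2. We get both directions from one subtraction, without completing the block. Our Lemma 3 condenses the backward induction in Lemma 3 of Sun et al.

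**Proofs of optimality.** The closest work is Thomas et al. (2026). Their *node budgets* are, in our notation, $a_c(u)/p(u\mid c)$, and the greedy induction in Appendix A.2 is theirs up to this normalization. They obtain the constraints from a linear program for completed blocks, and refer to Sun et al. for the link to the output distribution. Here the constraints are two inclusions of events, applied to the identity that already proved validity. The simplification is that neither the completed block nor the linear program is needed. Like theirs, our bound also covers verifiers that see probabilities off the draft path.

**Several iterations.** Yin et al. (2024) show that token verification minimizes the expected number of rejections among token-by-token rules, when drafts extend to the end of the response. Theorem 4 is a counterpart for all valid verifiers and any $\gamma$. Appendix B uses three standard ideas: Dynkin's formula, comparison with a monotone Markov chain, and weak duality. Lemma 4 restates a monotonicity of the weights noted by Sun et al. We know of no earlier counterexample to (1) and no earlier proof of Theorem 4.

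## 6 Discussion

Validity and one-iteration optimality of block verification follow from the two directions of one identity. Optimality for a fixed number of iterations fails in general, but the case for using the algorithm is unchanged. In expectation it never trails token verification, and no valid verifier finishes a response with fewer target calls.

## Appendix A: Formal Proofs

Throughout, $u$ denotes a word, possibly empty, and $y,z$ denote tokens.

**Lemma 2.** *A verifier is valid if and only if, for all models and draft lengths and all $c,u,y$,*
$$\Pr\nolimits_c(uy\preceq W)=a_c(u)\,p(y\mid cu). \tag{2}$$

*Proof.* Fix the models and $\gamma$. By the chain rule, the output has the target law from every context exactly when
$$\delta_c(u,y):=\Pr\nolimits_c(uy\preceq O)-\Pr\nolimits_c(u\preceq O)\,p(y\mid cu)$$
vanishes identically. Fix $u$, and suppose that $\delta$ vanishes on all shorter words, in all contexts.

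The event $u\preceq O$ splits into the disjoint events $u\prec W$ and $W\preceq u\preceq O$. Condition on a value of $W$ with $u=Wu'$. The rest of $O$ is a fresh run from $cW$, and $|u'|<|u|$ because $W$ is nonempty. So $\delta_{cW}(u',y)=0$, and the second event contributes nothing to $\delta_c(u,y)$. What remains is
$$\delta_c(u,y)=\Pr\nolimits_c(uy\preceq W)-a_c(u)\,p(y\mid cu).$$
If the verifier is valid, the supposition holds and the left side is zero, which gives (2). Conversely, (2) gives $\delta\equiv0$ by induction on $|u|$. ∎

### A.1 Proof of Theorem 1

We need one computation about the algorithm, which is carried out in Appendix A.3.

**Lemma 3.** *In Algorithm 1, for $0\le k\le\gamma$,*
$$\Pr(\tau>k,\ X_{k+1}=y\mid X^k)=\min\{w_kp_k(y),\,q_k(y)\}, \tag{3}$$
$$\Pr(\tau=k\mid X^k)=s_k,\qquad \Pr(\tau\ge k\mid X^k)=w_k. \tag{4}$$
*For $k=\gamma$, the event in (3) is empty.*

Let $k=|u|$. Both sides of (2) vanish unless $k\le\gamma$ and $q(u\mid c)>0$. In that case, condition on $X^k=u$. The token $y$ can follow $u$ in $W$ as an accepted token or as $Y$. By Lemma 3, the total probability is
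$$\min\{w_kp_k(y),q_k(y)\}+\big(w_kp_k(y)-q_k(y)\big)_+=w_kp_k(y).$$
Multiply by $q(u\mid c)$. Since $b_c(u)=q(u\mid c)\,w_k$ by (4), we obtain (2). ∎

### A.2 Proof of Theorem 2

If $uy\prec W$, then both $uy\preceq W$ and $uy\preceq X^\gamma$. By (2), a valid verifier therefore satisfies
$$a_c(uy)\le\min\{a_c(u)\,p(y\mid cu),\ q(uy\mid c)\}.$$
Multiplying (3) by $q(u\mid c)$ shows that block verification attains equality:
$$b_c(uy)=\min\{b_c(u)\,p(y\mid cu),\ q(uy\mid c)\}\qquad(|u|<\gamma). \tag{5}$$
Both $a_c$ and $b_c$ equal 1 on the empty word and vanish beyond length $\gamma$. Hence $a_c\le b_c$ by induction on length. Finally, $W$ has $|W|$ proper prefixes, so $\mathbb E[N(1)]=\sum_u a_c(u)$. ∎

### A.3 Proof of Lemma 3

We induct downward on $k$. For $k=\gamma$, both sides of (3) are zero. For $k<\gamma$, apply (4) at $k+1$: the left side of (3) is $q_k(y)$ times the value of $w_{k+1}$ at $X_{k+1}=y$, which equals the right side.

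Summing (3) over $y$ gives $\Pr(\tau>k\mid X^k)=w_k-s_k$. Since $h_k$ depends only on $X^k$, the mark at $k$ is independent of the later marks given $X^k$. Hence
$$\Pr(\tau=k\mid X^k)=h_k(1-w_k+s_k)=s_k.$$
Adding the two probabilities completes (4). ∎

## Appendix B: Several Iterations

We first record the effect of starting one token later.

**Lemma 4.** *For all $c,y,u$, we have $b_c(yu)\le q(y\mid c)\,b_{cy}(u)$.*

*Proof.* For empty $u$, this follows from (5). Suppose it holds for $u$. If $|yuz|>\gamma$, then $b_c(yuz)=0$. Otherwise, (5) gives
$$b_c(yuz)\le q(y\mid c)\min\{b_{cy}(u)\,p(z\mid cyu),\ q(uz\mid cy)\}=q(y\mid c)\,b_{cy}(uz).\qquad∎$$

### B.1 Proof of Theorem 3

For a valid verifier and a real function $F$ on contexts, define
$$\mathsf VF(c)=\mathbb E_c[F(cW)],\qquad \Delta F(c)=\sum_y p(y\mid c)F(cy)-F(c).$$
Write $\mathsf B$ and $\mathsf T$ for the operator $\mathsf V$ of block and token verification. These operators preserve pointwise inequalities. With $L(c)=|c|$, we have $\Delta L=1$ and $\mathsf V^iL(c)=|c|+\mathbb E[N(i)]$.

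The difference $F(cW)-F(c)$ is the sum of $F(cuy)-F(cu)$ over all $uy\preceq W$. Taking expectations with (2) gives
$$\mathsf VF(c)=F(c)+\sum_u a_c(u)\,\Delta F(cu). \tag{6}$$
By Theorem 2,
$$\Delta F\ge0\quad\Longrightarrow\quad \mathsf VF\le\mathsf BF. \tag{7}$$

**Part (a).** Token verification satisfies (2), because $\min\{p_k,q_k\}+(p_k-q_k)_+=p_k$. Its acceptance probabilities are
$$t_c(u)=\prod_{j=1}^{|u|}\min\{p(u_j\mid cu^{j-1}),\,q(u_j\mid cu^{j-1})\}$$
for $|u|\le\gamma$, and zero otherwise. In particular, $t_c(yu)\le p(y\mid c)\,t_{cy}(u)$. If $\Delta F\ge0$, then (6) gives
$$\begin{aligned}
\mathsf TF(c)&=F(c)+\Delta F(c)+\sum_{y,u}t_c(yu)\,\Delta F(cyu)\\
&\le\sum_y p(y\mid c)\Big[F(cy)+\sum_u t_{cy}(u)\,\Delta F(cyu)\Big]\\
&=\sum_y p(y\mid c)\,\mathsf TF(cy).
\end{aligned}$$
That is, $\Delta\mathsf TF\ge0$. Hence $\Delta\mathsf T^jL\ge0$ for every $j$. Induction on $i$ and (7) give
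$$\mathsf B^iL\ge\mathsf B\,\mathsf T^{i-1}L\ge\mathsf T^iL.$$

**Part (b), the cases where (1) holds.** The case $i=1$ is Theorem 2.

If $\gamma=1$, then $b_c=t_c$, so $\mathsf B=\mathsf T$ by (6). Thus $\Delta\mathsf B^jL\ge0$ for all $j$. Induction and (7) give $\mathsf V^iL\le\mathsf V\mathsf B^{i-1}L\le\mathsf B^iL$.

If $i=\gamma=2$, the same chain applies once we show $\Delta\mathsf BL\ge0$. Fix $c$, abbreviate $p(y\mid c)$ and $q(y\mid c)$ to $p(y)$ and $q(y)$, and let $\alpha_y=\sum_z b_{cy}(z)\in[0,1]$. Then
$$\begin{aligned}
\mathsf BL(c)&\le|c|+1+\sum_y\big[\min\{p(y),q(y)\}+q(y)\alpha_y\big]\\
&\le|c|+2+\sum_y p(y)\alpha_y\ \le\ \sum_y p(y)\,\mathsf BL(cy).
\end{aligned}$$
The first step uses (6) and Lemma 4. The second uses $(q(y)-p(y))\alpha_y\le q(y)-\min\{p(y),q(y)\}$. The third uses (6) at $cy$.

**Part (b), the cases where (1) fails.** We first check that Cut is valid. If $u$ contains no $\#$, the deletion changes neither the event $u\prec W$ nor the event $uy\preceq W$. If $u$ contains $\#$, both events become impossible. So Cut inherits (2) from block verification, for all models.

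Now take the models of Section 2 with any $\gamma\ge2$, and put $v^*=v\mathtt A^{\gamma+1}$. By (5), the nonzero values of $b_v$, $b_{v\mathtt A}$ and $b_{v\mathtt{AA}}$ on nonempty words are
$$b_v(\mathtt A^k)=\tfrac23\ \ (k\le\gamma),\qquad b_{v\mathtt A}(\mathtt A^k)=\tfrac23\ \ (k\le\gamma-1),\qquad b_{v\mathtt{AA}}(\mathtt A^k)=1\ \ (k\le\gamma-2).$$
By (2), $\Pr_c(W=uy)=b_c(u)p(y\mid cu)-b_c(uy)$. No further $\#$ appears after $v$, so both verifiers move as follows.

| From | To |
|---|---|
| $v$ | $v^*$ with probability 2/3, otherwise $v\mathtt B$ |
| $v\mathtt A$ | $v^*$ with probability 2/3, otherwise $v\mathtt{AA}$ |
| $v\mathtt{AA}$ | $v^*$ |
| $v^*$ or an extension | $\gamma+1$ tokens further |
| $v\mathtt B$ or an extension | one token further |

After one iteration, Cut is at $v$. Block verification is at $v\mathtt A$ with probability 2/3 and at $v\mathtt B$ otherwise. Their contexts after two iterations can therefore be coupled as follows.

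| Probability | Cut | Block | Lead of Cut at $i=2$ | Lead at $i\ge3$ |
|---|---|---|---|---|
| 4/9 | $v^*$ | $v^*$ | $0$ | $0$ |
| 2/9 | $v^*$ | $v\mathtt{AA}$ | $\gamma-1$ | $\gamma+1$ |
| 1/3 | $v\mathtt B$ | $v\mathtt{BA}$ | $-1$ | $-1$ |

Hence
$$\mathbb E_{\rm Cut}[N(i)]-\mathbb E_{\rm Block}[N(i)]=\begin{cases}(2\gamma-5)/9,& i=2,\\ (2\gamma-1)/9,& i\ge3.\end{cases}$$
This is positive for all $i,\gamma\ge2$ except $i=\gamma=2$. ∎

**Where the original argument fails.** Sun et al. (2025, Appendix B.2) consider the probability, given the *final output*, that an iteration reaches a fixed position. They need it to increase with the starting position. They evaluate it using their Lemma 3, which conditions on the *draft* instead. In our example, given the output $v\mathtt{AAA}\cdots$, an iteration from $v$ reaches $v^*$ with probability 1. An iteration from $v\mathtt A$ does so with probability only 2/3.

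**The role of EOS.** The counterexample does not depend on padding. One can make both models terminate at any position beyond $i(\gamma+1)$ without affecting the first $i$ iterations.

If padding is excluded from $N(i)$, let $L$ count tokens up to the first EOS. Then $\Delta L\ge0$ still holds, so part (a) and the cases $i=1$ and $\gamma=1$ keep their proofs. Only the case $i=\gamma=2$ changes. It then fails too, since taking $\mathtt B$ to be EOS turns the lead of $-1$ into $0$.

### B.2 Proof of Theorem 4

We assign a nonnegative value to each context so that an iteration of block verification collects one unit on average, and no valid verifier collects more.

Suppose first that $n<\infty$. Let $c_0$ be the prompt, and consider only contexts extending it. Let $S$ be the finite set of unfinished contexts: those $c_0u$ with $|u|<n$ and no EOS in $u$. Then $I$ is the number of iterations that start in $S$.

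Set $d=0$ outside $S$. Define $d$ on $S$, from longer contexts to shorter ones, by
$$\sum_u b_c(u)\,d(cu)=\mathbf 1\{c\in S\}. \tag{8}$$
This determines $d(c)$, whose coefficient is 1. Equation (8) also holds for $c\notin S$, since no extension of such a context lies in $S$.

We claim that $d\ge0$. Let $c\in S$, and assume the claim for longer contexts. By (8) and Lemma 4,
$$1-d(c)=\sum_{y,u}b_c(yu)\,d(cyu)\le\sum_y q(y\mid c)\sum_u b_{cy}(u)\,d(cyu)\le1,$$
which proves the claim.

Let $D=\sum_{k\ge0}d(c_0O^k)$, where $O^k$ is the first $k$ tokens of the output. All valid verifiers give $O$ the same law, so they share the same value of $\mathbb E[D]$.

To an iteration that starts at $c$ and emits $W$, assign the terms $d(cu)$ with $u\prec W$. Each term of $D$ is assigned exactly once. Given $c$, the expected amount assigned to the iteration is
$$\sum_u a_c(u)\,d(cu)\le\mathbf 1\{c\in S\},$$
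by Theorem 2, the claim and (8). Equality holds for block verification. Summing over iterations gives
$$\mathbb E_{\rm Block}[I]=\mathbb E[D]\le\mathbb E_{\rm Verify}[I].$$
The case $n=\infty$ follows by monotone convergence. ∎
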